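# One Response at a Time: An Elementary Proof of the APEX Accuracy-Gap Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

APEX trains a policy offline by fitting a logistic loss to verifier-labeled responses. Its main theorem (Qiu et al., 2026, Thm. 4.3) bounds the probability of an incorrect response by a multiple of $(d_{\rm eff}+\log(1/\delta))/[Nq(1-q)]$, for $N$ responses of which a fraction $q$ are correct. The original proof quotes a fast-rate theorem for empirical risk minimization, and the usual proof of that theorem rests on Talagrand's concentration inequality. We give a complete proof that quotes neither. The main step compares a random maximum with the coordinate that led before the last response was added. It uses only that the exponential function has slope less than two on $(-\infty,1/2]$. Jensen's inequality, Markov's inequality, and a geometric series then give the full rate with explicit constants. A separate tangent-line argument proves policy consistency and gives a $1/(Nq)$ bound without curvature or calibration assumptions.

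## 1 Introduction

Offline reinforcement learning with verifiable rewards (RLVR) learns from a fixed collection of responses marked correct or incorrect. Qiu et al. (2026) propose APEX for this problem and take as its target the reference policy conditioned on correctness. Their main theorem says that an exact empirical minimizer approaches unit accuracy at rate $1/[Nq(1-q)]$.

Nearly all the difficulty of that theorem lies in their Equation (33), a high-probability excess-risk bound quoted as standard. For a general function class, the standard derivation controls the supremum of an empirical process by Talagrand's inequality. The proofs of that inequality known to us use the entropy method, convex-distance inequalities, or infimum-convolution and transport inequalities. Elementary covering arguments avoid these tools but typically lose a logarithmic factor. Appx. A discusses this earlier work.

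The accuracy-gap bound needs less than concentration around the mean. It can afford to double the expected supremum, and this slack permits a direct induction over the responses.

This observation leads to three contributions. ***First***, we prove the required exponential-moment bound from one pointwise inequality and Jensen's inequality (Sec. 3). ***Second***, we deduce the APEX theorem for every $\beta>0$ and $q\in(0,1)$, with no logarithmic loss and no requirement that the class be finite, convex, or parametric (Sec. 4.1). The entire proof is in Appx. B.1 and B.2. ***Third***, we show that APEX controls the likelihood of the correct responses, which gives policy consistency and a bound that does not deteriorate as $q\to1$ (Sec. 4.2). The main proof does not depend on this third part.

## 2 From Logged Rollouts to Excess Risk

Qiu et al. name their conditions (boundedness, local curvature, effective dimension, and calibration) but give no formulas for curvature or dimension. A checkable proof must fix their meaning. We use the standard formulation of localized risk bounds (Bartlett et al., 2005; Massart & Nédélec, 2006).

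### 2.1 The APEX Loss on a Retained Group

Fix a prompt and omit it from the notation. Responses are token sequences, so the support $\mathcal Y$ of the reference policy $\pi_{\rm ref}$ is countable. A verifier $r:\mathcal Y\to\{-1,+1\}$ divides it into $\mathcal Y_-$ and $\mathcal Y_+$, with $p=\pi_{\rm ref}(\mathcal Y_+)\in(0,1)$. Let $P_\pm=\pi_{\rm ref}(\cdot\mid\mathcal Y_\pm)$, with expectations $\mathbb E_\pm$. The target is $\pi^\star=P_+$. For a class $(\pi_\theta)_{\theta\in\Theta}$ of policies on $\mathcal Y$, the accuracy gap is
$$G(\theta)=1-\pi_\theta(\mathcal Y_+).$$

We condition on the labels of a group of $N$ independent reference responses, of which $k=Nq$ are correct. Conditioning a product measure on a product set preserves independence. After reordering, $y_1,\dots,y_k$ therefore have law $P_+$, the remaining responses have law $P_-$, and all are independent. The APEX score and loss are
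$$f_\theta(y)=\beta\log\frac{\pi_\theta(y)}{\pi_{\rm ref}(y)}+c,\qquad \ell_\theta(y)=\log\bigl(1+e^{-r(y)f_\theta(y)}\bigr),\tag{1}$$
where $c=\beta\log(qe^{1/\beta}+(1-q)e^{-1/\beta})\in[-1,1]$.

As in the original theorem, we assume realizability throughout: $\pi_{\theta^\star}=\pi^\star$ for some $\theta^\star\in\Theta$. The loss $\ell_{\theta^\star}$ is constant on $\mathcal Y_+$. It is zero on $\mathcal Y_-$, where the score is $-\infty$. Write
$$\Delta_\theta=\ell_\theta-\ell_{\theta^\star},\qquad \mathbb E_q=q\mathbb E_++(1-q)\mathbb E_-,\qquad \mathcal E(\theta)=\mathbb E_q\Delta_\theta .$$
Every empirical minimizer $\hat\theta$ satisfies
$$\sum_{i=1}^N\Delta_{\hat\theta}(y_i)\le0.\tag{2}$$
There are only countably many possible samples, so each supremum below equals the supremum over a fixed countable subfamily. No measurability issue arises.

### 2.2 Fast-Rate and Calibration Conditions

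Let $D(\theta)\ge0$ be any measure of distance from $\theta^\star$ satisfying $\mathbb E_q\Delta_\theta^2\le D(\theta)^2$. It may be the $L^2$ distance between losses, or a suitably scaled parameter distance in which the loss is Lipschitz.

**Assumption 2.1** (Conditions of the APEX Theorem). There are $B,d_{\rm eff}\ge1$ and $\mu,\kappa>0$ such that the following hold on $\Theta$.

- **(A1) Boundedness.** $\mathbb E_+\ell_\theta\le B$ and $\mathbb E_-\ell_\theta\le B$.
- **(A2) Case-control curvature.** $\mathcal E(\theta)\ge\mu q(1-q)D(\theta)^2$.
- **(A3) Effective dimension.** For every $\rho\ge\sqrt{d_{\rm eff}/N}$,
$$\mathbb E\sup_{D(\theta)\le\rho}\ \sum_{i=1}^N\bigl(\mathbb E\Delta_\theta(y_i)-\Delta_\theta(y_i)\bigr)\le\rho\sqrt{Nd_{\rm eff}}.$$
- **(A4) Calibration.** $G(\theta)\le\kappa\,\mathcal E(\theta)$.

These formulas include the usual variants. Condition (A1) holds whenever the scores are bounded above everywhere and bounded below on correct responses. Realizability rules out a lower bound on incorrect responses. If $D\le R$ and curvature holds only up to a radius $\rho_0\le R$, in the form $\mathcal E\ge\mu q(1-q)\min(D,\rho_0)^2$, then (A2) holds with $\mu\rho_0^2/R^2$ in place of $\mu$. If dimension is defined by localized Rademacher averages, symmetrization gives (A3) with $4d_{\rm eff}$ in place of $d_{\rm eff}$.

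None of the conditions is a tail bound or a statement about $\hat\theta$. In particular, we prove Equation (33) of Qiu et al. and do not assume it.

## 3 Moment Comparison: One Response at a Time

Effective dimension controls the expectation of a supremum, whereas the theorem requires an exponential tail. The following lemma connects the two (proof in Appx. B.1).

**Lemma 3.1** (Moment Comparison). *Let $X_1,\dots,X_n$ be independent random vectors indexed by a countable set $T$. Suppose that $\mathbb EX_{i,t}=0$, $X_{i,t}\le1/2$, and $\mathbb EX_{i,t}^2\le\sigma_i^2$ for all $i,t$. Then*
$$\log\mathbb E\exp\Bigl(\sup_t\sum_iX_{i,t}\Bigr)\le\sum_i\sigma_i^2+2\,\mathbb E\sup_t\sum_iX_{i,t}.\tag{3}$$

The mechanism appears with a single vector $X$. Regard the other summands as fixed offsets $b_t$, shifted so that the largest is $b_{t_0}=0$. The new maximum $F=\max_t(b_t+X_t)$ lies between $X_{t_0}$ and $1/2$, so
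$$e^F\le e^{X_{t_0}}+2(F-X_{t_0}).\tag{4}$$
On the right, the exponential acts on one fixed coordinate, and the maximum appears only linearly. These two parts become the two terms of (3).

The usual division of a class into dyadic risk levels turns the lemma into a fast rate (proof in Appx. B.2).

**Proposition 3.2** (Fast Rate). *Let $y_1,\dots,y_n$ be independent responses, and let $(\xi_\theta)$ be a family of square-integrable functions containing zero. Put*
$$m(\theta)=\sum_i\mathbb E\xi_\theta(y_i),\qquad W_s=\sup_{m(\theta)\le s}\Bigl(m(\theta)-\sum_i\xi_\theta(y_i)\Bigr).$$
*Suppose that $V,d\ge1$ satisfy, for all $i$, $\theta$, and $s\ge Vd$,*
$$\text{(a) }\ \mathbb E\xi_\theta(y_i)-\xi_\theta(y_i)\le V,\qquad \text{(b) }\ \sum_i\sup_{m(\theta)\le s}\operatorname{Var}\xi_\theta(y_i)\le Vs,\qquad \text{(c) }\ \mathbb EW_s\le\sqrt{Vds}.$$
*Then, for $\delta\in(0,1)$, with probability at least $1-\delta$, every $\theta$ with $\sum_i\xi_\theta(y_i)\le0$ satisfies*
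$$m(\theta)\le128\,V\bigl(d+\log(1/\delta)\bigr).\tag{5}$$

The responses need not have the same distribution. The proposition therefore applies directly to a group with fixed label counts.

## 4 Accuracy-Gap Bounds and Correctness Ratios

### 4.1 The Mixed-Correctness Bound

Taking $\xi_\theta$ to be the excess APEX loss gives Theorem 4.3 of Qiu et al. (proof in Appx. B.2).

**Theorem 4.1** (APEX Accuracy-Gap Bound). *Let $\beta>0$, $q=k/N\in(0,1)$, and $\delta\in(0,1)$. Under realizability and Assump. 2.1, with probability at least $1-\delta$, every exact minimizer $\hat\theta$ of the empirical APEX loss satisfies*
$$1-\pi_{\hat\theta}(\mathcal Y_+)\le128\,\kappa\Bigl(B+\frac2\mu\Bigr)\frac{d_{\rm eff}+\log(1/\delta)}{Nq(1-q)}.\tag{6}$$

The leading factor involves only the boundedness, curvature, and calibration constants. The proof uses no property of $\hat\theta$ beyond (2), so the bound holds simultaneously for all policies whose empirical loss is at most that of the target.

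### 4.2 Correct Responses Alone Control the Gap

Theorem 4.1 assumes curvature and calibration because the original theorem does. Policy normalization offers a way to dispense with both. On $\mathcal Y_+$, define
$$u_\theta=\log\frac{\pi_\theta}{\pi^\star}=\frac{f_\theta-f_{\theta^\star}}{\beta},\qquad K(\theta)=-\mathbb E_+u_\theta=D_{\rm KL}(\pi^\star\|\pi_\theta).$$
A tangent line to the logistic loss relates APEX to these quantities (proofs for this subsection in Appx. B.3).

**Lemma 4.2** (Likelihood Domination). *With $\alpha=\beta/(1+e^cp^{-\beta})$, every $\theta$ and every empirical minimizer $\hat\theta$ satisfy*
$$\mathcal E(\theta)\ge q\alpha K(\theta),\qquad \sum_{i=1}^ku_{\hat\theta}(y_i)\ge0.\tag{7}$$

The first inequality recovers the population result of Qiu et al. (their Thm. 4.1).

**Corollary 4.3** (Policy Consistency). *For any $p>0$, every minimizer of the population APEX loss has policy $\pi^\star$.*

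The second inequality says that the learned policy gives the observed correct responses at least as much joint likelihood as their true distribution does. A policy that spends appreciable mass on incorrect responses is unlikely to achieve this.

**Theorem 4.4** (Accuracy Gap Without Curvature or Calibration). *Assume realizability and $|u_\theta|\le S$ on $\mathcal Y_+$. Suppose that $d_+\ge1$ satisfies*
$$\mathbb E\sup_{\mathbb E_+u_\theta^2\le\rho^2}\ \sum_{i=1}^k\bigl(u_\theta(y_i)-\mathbb E_+u_\theta\bigr)\le\rho\sqrt{kd_+}\qquad\text{for all }\rho\ge\sqrt{d_+/k}.\tag{8}$$
*This holds, in particular, if the $u_\theta$ lie in a linear space of dimension $d_+$. Then, with probability at least $1-\delta$,*
$$G(\hat\theta)\le K(\hat\theta)\le256(S+1)\frac{d_++\log(1/\delta)}{Nq}.\tag{9}$$
*For a finite class, realizability alone gives $G(\hat\theta)\le\log(|\Theta|/\delta)/(Nq)$ with the same probability.*

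This theorem covers a second natural reading of effective dimension, measured on the scores where the target score is finite. Under that reading, (9) improves the original rate by the factor $1-q$. For such classes, the divergence of the original bound as $q\to1$ is therefore not a property of exact empirical minimization. This conclusion does not address misspecified classes or training with finitely many gradient steps.

## 5 Conclusion

Under the standard form of its hypotheses, the APEX accuracy-gap theorem follows from the pointwise inequality (4), an induction, and a union bound over risk levels. Allowing a factor of two on the expected supremum removes the need for general concentration theory and leaves the rate unchanged. For bounded scores of finite effective dimension on correct responses, normalization also removes the curvature and calibration assumptions.

## A Related Work

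**Localized risk bounds.** The APEX objective, its consistency, and the rate in Thm. 4.1 are due to Qiu et al. (2026). The localization and dyadic peeling in Prop. 3.2 are standard (Bartlett et al., 2005; Koltchinskii, 2006; Massart & Nédélec, 2006). Those treatments use Talagrand's inequality, as does the recent account of van der Laan (2026). Kanade et al. (2022) replace it with a bound derived from an exponential Efron–Stein inequality. The covering argument of van Erven et al. (2015) incurs a logarithm for VC-type classes, while the self-concordance approach of Ostrovskii & Bach (2021) requires smooth convex parametric losses. Our proof keeps the generality of localization and replaces its concentration step.

**Suprema of empirical processes.** Lem. 3.1 is a weak form of the inequality of Talagrand (1996), whose entropy-method proofs and refinements include Ledoux (1996), Bousquet (2002), and Klein & Rio (2005). The short proof of Panchenko (2003) combines symmetrization, the convex-distance inequality on the cube, and a further concentration bound for a random variance. The closest arguments in structure are those of Maurey (1991) and Samson (2007), which extend a one-coordinate infimum-convolution inequality to products. Our induction follows that pattern. Carrying arbitrary offsets through it is a device from the proof of the contraction principle (Ledoux & Talagrand, 1991).

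The part we have not seen elsewhere is the use of (4) as the whole one-coordinate argument. It needs no entropy functional, auxiliary distance, or random variance. In exchange, the lemma gives only an upper tail, doubles the mean, and maximizes the variance separately for each summand. With two label classes, these concessions affect only constants.

**Likelihood and correct demonstrations.** Applying Markov's inequality to a likelihood ratio is classical (see Zhang, 2006). Foster et al. (2024) and Joshi et al. (2025) use likelihood bounds to obtain $\log|\Theta|/n$ rates for imitation learning. The finite-class part of Thm. 4.4 is this classical argument, which Lem. 4.2 makes available for APEX.

## B Proofs and Technical Details

The first two subsections prove the main theorem. The remaining two establish the additional results and check the assumptions for bounded scores.

### B.1 Moment Comparison

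*Proof of Lem. 3.1.* By monotone convergence, we may take $T$ finite. Write $\max w$ for the largest coordinate of $w\in\mathbb R^T$. We prove by induction that, for every $b\in\mathbb R^T$,
$$\log\mathbb E\,e^{\max(b+X_1+\dots+X_n)}\le\sum_{i=1}^n\sigma_i^2+\mathbb E\max(b+2X_1+\dots+2X_n).\tag{10}$$
The lemma is the case $b=0$.

Let $n=1$ and write $X=X_1$. Adding a constant to all coordinates of $b$ shifts both sides equally, so assume $\max b=b_{t_0}=0$. Then $F=\max(b+X)$ satisfies $X_{t_0}\le F\le1/2$. The first two derivatives of the exponential are less than two on $(-\infty,1/2]$, so
$$e^F\le e^{X_{t_0}}+2(F-X_{t_0})\le1-X_{t_0}+X_{t_0}^2+2F.$$
Since $b\le0$, we also have $2F\le\max(b+2X)$. Taking expectations and using $\log z\le z-1$ proves (10) for $n=1$.

For $n>1$, put $U=X_1+\dots+X_{n-1}$, and let $\mathbb E_U$ and $\mathbb E_n$ integrate over $U$ and $X_n$. Define $H=\max(b+U+2X_n)$ and $\Lambda=\log\mathbb E_Ue^H$. Jensen's inequality gives
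$$\mathbb E_Ue^{\mathbb E_n(H-\Lambda)}\le\mathbb E_n\mathbb E_Ue^{H-\Lambda}=1.$$
Applying the one-vector case with offset $b+U$, and then this inequality, yields
$$\log\mathbb E\,e^{\max(b+U+X_n)}\le\sigma_n^2+\log\mathbb E_Ue^{\mathbb E_nH}\le\sigma_n^2+\mathbb E_n\Lambda.$$
The induction hypothesis with offset $b+2X_n$ gives $\Lambda\le\sum_{i<n}\sigma_i^2+\mathbb E_U\max(b+2U+2X_n)$, which proves (10). □

### B.2 Fast Rate and Accuracy Gap

*Proof of Prop. 3.2.* Fix $s\ge256Vd$. Apply Lem. 3.1 on $\{\theta:m(\theta)\le s\}$ to
$$X_{i,\theta}=\frac{\mathbb E\xi_\theta(y_i)-\xi_\theta(y_i)}{4V},$$
which is at most $1/4$ by (a). Conditions (b) and (c) give
$$\log\mathbb E\,e^{W_s/(4V)}\le\frac{s}{16V}+\frac12\sqrt{\frac{ds}{V}}\le\frac{3s}{32V}.$$
By Markov's inequality, $\Pr(W_s>s/2)\le e^{-s/(32V)}$.

Put $L=d+\log(1/\delta)$ and $s_j=2^j\cdot128VL$. Suppose some $\theta$ has $\sum_i\xi_\theta(y_i)\le0$ and $m(\theta)>128VL$. Then $s_j/2<m(\theta)\le s_j$ for some $j\ge1$, and hence $W_{s_j}>s_j/2$. Since $e^{-L}\le\delta/2$, this event has probability at most
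$$\sum_{j\ge1}e^{-4\cdot2^jL}\le\sum_{j\ge1}(\delta/2)^j\le\delta.\qquad\square$$

*Proof of Thm. 4.1.* We apply Prop. 3.2 with
$$n=N,\qquad \xi_\theta=\Delta_\theta,\qquad m=N\mathcal E,\qquad d=d_{\rm eff},\qquad V=\frac{B+2/\mu}{q(1-q)}.$$
By (A2), $m(\theta)\le s$ implies $ND(\theta)^2\le Vs/2$. The three conditions now follow.

(a) The loss $\ell_{\theta^\star}$ is constant on each label class and $\ell_\theta\ge0$. Thus $\mathbb E\Delta_\theta(y_i)-\Delta_\theta(y_i)\le\mathbb E\ell_\theta(y_i)\le B\le V$ by (A1).

(b) Both $k\,\mathbb E_+\Delta_\theta^2$ and $(N-k)\,\mathbb E_-\Delta_\theta^2$ are at most $ND(\theta)^2$. Each label class therefore contributes at most $Vs/2$.

(c) Apply (A3) with $\rho^2=Vs/N\ge d_{\rm eff}/N$.

By (2) and (5), $N\mathcal E(\hat\theta)\le128V(d_{\rm eff}+\log(1/\delta))$ with probability at least $1-\delta$. Condition (A4) gives (6). □

### B.3 Likelihood Domination and Its Consequences

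*Proof of Lem. 4.2.* On $\mathcal Y_+$, the target score is the constant $c-\beta\log p$. At that point the convex function $f\mapsto\log(1+e^{-f})$ has slope $-\alpha/\beta$. Its tangent line gives $\Delta_\theta\ge-\alpha u_\theta$ on $\mathcal Y_+$. On $\mathcal Y_-$, we have $\Delta_\theta=\ell_\theta\ge0$. Taking expectations proves the first claim. Summing over the sample and using (2) proves the second. □

*Proof of Cor. 4.3.* The preceding argument applies to any fixed intercept, and also when $p=1$. Under reference sampling, it bounds the excess population loss below by $p\alpha D_{\rm KL}(\pi^\star\|\pi_\theta)$, which is positive unless $\pi_\theta=\pi^\star$. If the intercept is computed from random group labels, condition on those labels and average. This replaces $p\alpha$ by $\mathbb E[q\alpha]>0$. □

*Proof of Thm. 4.4.* Normalization gives $\mathbb E_+e^{u_\theta}=1-G(\theta)$. Consequently,
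$$K(\theta)=G(\theta)+\mathbb E_+\bigl(e^{u_\theta}-1-u_\theta\bigr)\ge G(\theta)+\frac{\mathbb E_+u_\theta^2}{S+2}.\tag{11}$$
For $u\ge0$, the inequality uses $e^u-1-u\ge u^2/2$. For $u=-z\le0$, it uses $e^{-z}-1+z\ge z^2/(2+z)$. The latter is equivalent to $(2+z)e^{-z}+z-2\ge0$, whose left side vanishes at zero and has derivative $1-(1+z)e^{-z}\ge0$.

Apply Prop. 3.2 to the $k$ correct responses with $\xi_\theta=-u_\theta$, $m=kK$, $d=d_+$, and $V=2(S+1)$. Condition (a) follows from $|u_\theta|\le S$. By (11), $m(\theta)\le s$ implies $k\,\mathbb E_+u_\theta^2\le Vs$. This gives (b), and (8) with $\rho^2=Vs/k$ gives (c). Equations (5), (7), and (11) now prove (9).

If the $u_\theta$ span a space of dimension at most $d_+$, choose an $L^2(P_+)$-orthonormal basis $(\phi_j)$ of that space. By Cauchy–Schwarz and independence, the left side of (8) is at most
$$\rho\,\Bigl(\sum_j\operatorname{Var}\sum_{i=1}^k\phi_j(y_i)\Bigr)^{1/2}\le\rho\sqrt{kd_+}.$$

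For the finite-class claim, Markov's inequality gives, for each $\theta$,
$$\Pr\Bigl(\sum_{i=1}^ku_\theta(y_i)\ge0\Bigr)\le(\mathbb E_+e^{u_\theta})^k\le e^{-kG(\theta)}.$$
Sum over those $\theta$ with $G(\theta)>\log(|\Theta|/\delta)/k$ and use (7). □

### B.4 Curvature and Calibration for Bounded Scores

The constants in Thm. 4.1 need not conceal any dependence on $q$. Suppose that $|u_\theta|\le S$ on $\mathcal Y_+$ and $v_\theta=\pi_\theta/\pi_{\rm ref}\le e^S$ on $\mathcal Y_-$. Take $D^2=\mathbb E_q\Delta_\theta^2$. Because $|c|\le1$, condition (A1) holds uniformly in $q$, and $\alpha\ge\alpha_0=\beta/(1+ep^{-\beta})$.

On $\mathcal Y_-$, we have $0\le\Delta_\theta\le M=\log(1+e^{1+\beta S})$, so $\mathbb E_-\Delta_\theta^2\le M\,\mathbb E_-\Delta_\theta$. On $\mathcal Y_+$, we have $|\Delta_\theta|\le\beta|u_\theta|$. Equation (11) and the tangent line then give
$$\mathbb E_+\Delta_\theta^2\le\beta^2(S+2)K(\theta)\le\frac{\beta^2(S+2)}{\alpha_0}\,\mathbb E_+\Delta_\theta.$$
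Thus (A2) holds with $1/\mu=\max\{M,\beta^2(S+2)/\alpha_0\}$.

If also $\beta\le1$, the function $v\mapsto\log(1+e^{-1}v^\beta)$ is concave and vanishes at zero. Hence $\Delta_\theta\ge\gamma v_\theta$ on $\mathcal Y_-$, where $\gamma=e^{-S}\log(1+e^{\beta S-1})$. This is the linear bound in Equation (36) of Qiu et al. Since $\mathbb E_-v_\theta\ge G(\theta)$ and $K(\theta)\ge G(\theta)$,
$$\mathcal E(\theta)\ge\bigl(q\alpha_0+(1-q)\gamma\bigr)G(\theta),$$
so (A4) holds with $1/\kappa=\min(\alpha_0,\gamma)$. For $\beta>1$, the pointwise linear bound fails near $v=0$. Thm. 4.1 still applies under its stated calibration hypothesis, and Thm. 4.4 applies without it.
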